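# INTERSECTING RANDOM HALF-SPACES: A SHORT PROOF OF THE GARDNER–DERRIDA FORMULA AT HIGH TEMPERATURE

Claude

*Autonomous unpublished manuscript*

Talagrand proved the Gardner–Derrida formula for the binary perceptron with Bernoulli patterns and a bounded, possibly discontinuous potential, at every density below a threshold that depends only on the bound on the potential. We give a short, self-contained proof of this theorem. It uses a single interpolation, never removes a spin, and never differentiates or smooths the potential. It also shows that the overlap concentrates exponentially.

## 1. Introduction.

Let $\Sigma_N=\{-1,1\}^N$, and let $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ be independent uniform points of $\Sigma_N$, called patterns. Given a function $u:\mathbb R\to\mathbb R$, set

$$H_{N,M}(\boldsymbol\sigma)=\sum_{k\le M}u\Big(\frac{\boldsymbol\xi^k\cdot\boldsymbol\sigma}{\sqrt N}\Big),\qquad Z_{N,M}=\sum_{\boldsymbol\sigma\in\Sigma_N}\exp H_{N,M}(\boldsymbol\sigma).\tag{1.1}$$

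For $u=-\beta 1_{(-\infty,\kappa)}$, the sum $Z_{N,M}$ is a softened count of the points of the cube that lie in $M$ random half-spaces. The problem is to find the limit of $N^{-1}E\log Z_{N,M}$ when $M=\lfloor\alpha N\rfloor$.

Gardner and Derrida [4] predicted the answer by the replica method, and Mézard [7] rederived it by a heuristic cavity argument. Talagrand [10, Theorem 1.1] proved it for bounded $u$ and small $\alpha$. His proof smooths $u$ and runs two coupled inductions, one on $N$ and one on $M$. The method is developed further in [11, Chapters 2 and 9]. Bolthausen, Nakajima, Sun and Xu [1] gave another proof for Gaussian patterns, by a moment method conditioned on approximate message passing, and Nakajima and Sun [8] proved universality in the law of the patterns. The works [1, 8, 11] also treat hard constraints, which we do not. For Gaussian patterns and bounded $u$, the recent preprint [9] gives a variational formula valid for all $\alpha$. We use no result from these works.

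The formula reflects the fact that the overlap of two configurations is nearly constant. Write $\langle\cdot\rangle$ for the average over independent samples $\boldsymbol\sigma^1,\boldsymbol\sigma^2,\dots$ (replicas) from the Gibbs measure $Z_{N,M}^{-1}\exp H_{N,M}$. The overlaps are

$$R_{ll'}=\boldsymbol\sigma^l\cdot\boldsymbol\sigma^{l'}/N .$$

The letters $z,h$, with or without indices, denote independent $N(0,1)$ variables, and $E_h$ is expectation in $h$ alone. For $x\in\mathbb R$ and $0\le y<1$, let

$$W(x,y)=E_h\exp u\big(x+h\sqrt{1-y}\big),\qquad \Phi(x,y)=\frac{E_h\,h\exp u(x+h\sqrt{1-y})}{\sqrt{1-y}\;W(x,y)}.\tag{1.2}$$

**THEOREM 1.1** (Talagrand). *Let $D>0$, and let $u$ be a Borel function with $|u|\le D$ that is continuous almost everywhere (for instance, outside a finite set). Assume that $0<\alpha\le\alpha_0(D):=e^{-8D}/300$. Then the equations*

$$q=E\,\mathrm{th}^2\big(z\sqrt{\hat q}\big),\qquad \hat q=\alpha E\,\Phi^2\big(z\sqrt q,q\big)\tag{1.3}$$

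*have exactly one solution $(q,\hat q)\in[0,1)\times[0,\infty)$, and for $M=\lfloor\alpha N\rfloor$,*

$$\lim_{N\to\infty}\frac1NE\log Z_{N,M}=-\frac{\hat q}2(1-q)+E\log\big(2\,\mathrm{ch}\,z\sqrt{\hat q}\big)+\alpha E\log W\big(z\sqrt q,q\big).\tag{1.4}$$

*Comment.* We have corrected two misprints in [10]. First, the term $\hat q(1-q)/2$ is printed with a plus sign in (1.16) there. The minus sign is the one for which (1.3) are the critical point equations, as Section 8 of that paper requires. Second, the factor $2$ before $\mathrm{ch}$ corresponds to counting measure, as in our (1.1). If $Z_{N,M}$ is defined with the uniform probability, one subtracts $\log 2$.

The proof also gives the following.

**THEOREM 1.2.** *Under the same hypotheses,*

$$E\Big\langle\exp\frac N8(R_{12}-q)^2\Big\rangle\le e^{o(N)}.\tag{1.5}$$

In particular $E\langle(R_{12}-q)^2\rangle\to0$. This is the replica symmetric condition (1.9) of [10], which that paper leaves undecided when $u$ is not smooth.

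## 2. Overview of proof.

We start from independent spins in a Gaussian external field of variance $\hat q$. We let the patterns arrive as a Poisson process, and meanwhile we lower the variance of the field linearly to zero.

The first equation of (1.3) says that the overlap starts out concentrated at $q$. The second says that the effect of the arriving patterns cancels that of the fading field, to first order in the quantities $R_{ll'}-q$ (Proposition 5.1). The remainder is quadratic, with a constant that depends only on $D$. Such a remainder can be absorbed by following $\exp\lambda N(R_{12}-q)^2$ along the path with a decreasing $\lambda$. So the overlap stays concentrated, and (1.4) follows by integrating the derivative of the free energy.

The ingredients have the following origins.

- The device of a decreasing $\lambda$, with Lemma 3.3 and the estimate at the start of the path, is Latała's argument for the Sherrington–Kirkpatrick model. See [11, Section 1.4], and [6] for a recent refinement.
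- Poisson interpolation combined with a power series in replicas is standard for diluted models [3, 5].
- For the perceptron, our path appears in [2, equation (3.25)]. There it is combined with a Ghirlanda–Guerra perturbation to give an upper bound on the free energy.
- The idea that Gaussian averaging yields estimates involving only a supremum norm is in [10, Lemma 3.2]. The contraction argument of Section 4 also follows [10].

Our contribution is the observation that the expansion (5.1) holds for nonsmooth $u$ and makes Latała's argument work along this path. This removes the induction on $N$ from the proof in [10]. It also removes the auxiliary overlaps built from $u'$ and $u''$, together with their a priori bounds and concentration estimates. Beyond calculus and Gaussian integration by parts, we use only basic facts on convergence in law and Hoeffding's lemma: if $|\zeta|\le1$, then $E\exp x(\zeta-E\zeta)\le\exp(x^2/2)$ for all real $x$.

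Adding a constant $c$ to $u$ leaves $\Phi$ and the Gibbs measure unchanged, and adds $\alpha c$ to both sides of (1.4). We therefore assume from now on that $-2D\le u\le0$, and we write

$$U=e^u,\qquad V=1-U,\qquad \delta=e^{-2D},\qquad\rho=1-\delta .$$

Thus

$$\delta\le U\le1,\qquad 0\le V\le\rho<1,\qquad\alpha\le\delta^4/300.\tag{2.1}$$

## 3. Basic lemmas.

The first lemma expands a Gaussian expectation in the covariance. It requires no regularity of the function, and the covariance may be singular.

**LEMMA 3.1.** *Let $0\le q\le1/2$ and $Y_l=z\sqrt q+h_l\sqrt{1-q}$ for $l\le n$. Let $\mathbf X$ be a centered Gaussian vector in $\mathbb R^n$ with $EX_l^2=1$ and $EX_lX_{l'}=q+\Delta_{ll'}$ for $l\ne l'$. Then for every Borel function $F:\mathbb R^n\to[0,1]$,*

$$\Big|EF(\mathbf X)-EF(\mathbf Y)-\sum_{l<l'}\Delta_{ll'}\frac{E\,h_lh_{l'}F(\mathbf Y)}{1-q}\Big|\le24\sum_{l<l'}\Delta_{ll'}^2.\tag{3.1}$$

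PROOF. Let $A$ be the symmetric matrix with zero diagonal and off-diagonal entries $\Delta_{ll'}/(1-q)$. Set

$$Q=\sum_{l<l'}A_{ll'}h_lh_{l'},\qquad s=\sum_{l<l'}A_{ll'}^2,$$

so that $EQ=0$ and $EQ^2=s$. Since $q\le1/2$, it suffices to bound the left side of (3.1) by $6s$. If $s\ge1/4$, that side is at most $1+E|Q|\le1+\sqrt s\le6s$.

Assume $s<1/4$. The eigenvalues $\gamma_j$ of $A$ satisfy $\sum\gamma_j^2=2s<1/2$, so $N(0,I+A)$ has a density with respect to $N(0,I)$. Let $\omega$ be this density evaluated at $(h_l)_{l\le n}$. Giving $(h_l)$ the law $N(0,I+A)$ gives $\mathbf Y$ the law of $\mathbf X$. Hence $EF(\mathbf X)=E\omega F(\mathbf Y)$, and the left side of (3.1) is at most $E|\omega-1-Q|$.

We have $E\omega=1$ and $E\omega Q=s$. Diagonalizing $A$,

$$E\omega^2=\prod_j\frac1{1+\gamma_j}E\exp\frac{\gamma_jh^2}{1+\gamma_j}=\prod_j(1-\gamma_j^2)^{-1/2}\le(1-2s)^{-1/2}.$$

Therefore, by Taylor's formula,

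$$E(\omega-1-Q)^2=E\omega^2-1-s\le(1-2s)^{-1/2}-1-s\le9s^2,$$

and $E|\omega-1-Q|\le3s$. □

The next lemma is the only place where the law of the patterns and the continuity of $u$ matter. No rate of convergence will be needed. Let $\boldsymbol\xi$ be a new pattern, independent of everything else, let $E_\xi$ be expectation in $\boldsymbol\xi$, and set $S_l=\boldsymbol\xi\cdot\boldsymbol\sigma^l/\sqrt N$.

**LEMMA 3.2.** *Fix $n$, and let $F(\mathbf x)=\prod_{l\le n}F_l(x_l)$, where each $F_l$ is $U$ or $V$. Then*

$$\lim_{N\to\infty}\ \max_{\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^n\in\Sigma_N}\big|E_\xi F(S_1,\dots,S_n)-EF(\mathbf X)\big|=0,$$

*where $\mathbf X$ is centered Gaussian with covariance $(R_{ll'})_{l,l'\le n}$.*

PROOF. Otherwise there is a sequence of sizes $N\to\infty$ and of configurations along which the difference stays away from $0$ and the matrix $(R_{ll'})$ converges, say to $R^*$. The characteristic function of $(S_l)$ at a fixed point $(\theta_l)$ is

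$$\prod_{i\le N}\cos\Big(\frac1{\sqrt N}\sum_l\theta_l\sigma_i^l\Big)=\exp\Big(-\frac12\sum_{l,l'}\theta_l\theta_{l'}R_{ll'}+O(1/N)\Big).$$

So $(S_l)$ and $\mathbf X$ both converge in law to $N(0,R^*)$. This law has $N(0,1)$ marginals, so the bounded function $F$ is almost surely continuous under it. The two expectations thus have the same limit, a contradiction. □

**LEMMA 3.3.** *If $X,Y$ are bounded random variables with the same law and $c>0$, then $EYe^{cX}\le EXe^{cX}$.*

PROOF. Take expectations in $c(Y-X)e^{cX}\le e^{cY}-e^{cX}$. □

## 4. A priori estimates.

The only a priori estimates we need concern the equations (1.3). With

$$\varphi(r)=E\,\mathrm{th}^2(z\sqrt r),\qquad\psi(y)=E\,\Phi^2(z\sqrt y,y),$$

they read $q=\varphi(\hat q)$ and $\hat q=\alpha\psi(q)$.

**LEMMA 4.1.** *The equations (1.3) have a unique solution, and it satisfies $q\le1/2$.*

PROOF. By (1.2) and (2.1),

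$$\Phi^2(x,y)\le\delta^{-2}/(1-y).\tag{4.1}$$

Consider any solution, and put $v=1/(1-q)\ge1$. Since $\mathrm{ch}^2x\le\exp x^2$,

$$1-q=E\,\mathrm{ch}^{-2}(z\sqrt{\hat q})\ge(1+2\hat q)^{-1/2}.$$

With (4.1), this gives $v^2\le1+2\alpha\delta^{-2}v\le2v$. Hence $q\le1/2$.

It remains to show that $y\mapsto\varphi(\alpha\psi(y))$ is a contraction of $[0,1/2]$. We use the integration by parts formula

$$\frac d{dy}E\,\theta(z\sqrt y,y)=E\big(\partial_y\theta+\tfrac12\partial_x^2\theta\big)(z\sqrt y,y).$$

As $|(\mathrm{th}^2)''|\le2$, it gives $|\varphi'|\le1$.

The function $W\ge\delta$ is a Gaussian convolution of $U$. It is therefore smooth, with bounded derivatives for $y\le1/2$, and

$$\Phi=\frac{\partial_xW}W,\qquad -2\partial_yW=\partial_x^2W=\frac{E_h(h^2-1)U(x+h\sqrt{1-y})}{1-y}.$$

It follows that $\partial_y\Phi+\frac12\partial_x^2\Phi=-\Phi\,\partial_x\Phi$, and so

$$\psi'(y)=E\big((\partial_x\Phi)^2-2\Phi^2\partial_x\Phi\big)(z\sqrt y,y).$$

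For $y\le1/2$ we have $\Phi^2\le2\delta^{-2}$ and $|\partial_x\Phi|\le|\partial_x^2W|/W+\Phi^2\le6\delta^{-2}$. Thus $|\psi'|\le60\delta^{-4}$. By (2.1), the map $y\mapsto\varphi(\alpha\psi(y))$ is $1/5$-Lipschitz on $[0,1/2]$, and its values lie in $[0,2\alpha\delta^{-2}]\subset[0,1/2]$. □

From now on $(q,\hat q)$ is this solution, and

$$\Delta_{ll'}=R_{ll'}-q,\qquad T=\Delta_{12}-2\Delta_{13}-2\Delta_{23}+3\Delta_{34}.$$

## 5. The cavity method: increasing $M$.

In this section $\langle\cdot\rangle$ denotes the replica average for an *arbitrary* random probability on $\Sigma_N$ that is independent of $\boldsymbol\xi$, and $\nu=E\langle\cdot\rangle$. Write $U_l=U(S_l)$ and $V_l=V(S_l)$. Adding the pattern $\boldsymbol\xi$ to a Gibbs measure multiplies the partition function by $\langle U_1\rangle$. It turns the average of a function $f(\boldsymbol\sigma^1,\boldsymbol\sigma^2)$ into $\langle fU_1U_2\rangle/\langle U_1\rangle^2$.

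**PROPOSITION 5.1.** *There are a sequence $\varepsilon_N\to0$, depending only on $u$, and a constant $K$, depending only on $D$, such that for every nonrandom $f:\Sigma_N^2\to[0,\infty)$,*

$$\Big|E\frac{\langle fU_1U_2\rangle}{\langle U_1\rangle^2}-\nu(f)-\psi(q)\nu(fT)\Big|\le\frac{72}{\delta^4}\max_{l<l'}\nu(f\Delta_{ll'}^2)+\varepsilon_N\nu(f),\tag{5.1}$$

*and*

$$\big|E\log\langle U_1\rangle-E\log W(z\sqrt q,q)\big|\le K\nu(|\Delta_{12}|)+\varepsilon_N.\tag{5.2}$$

PROOF. Since $\langle U_1\rangle^{-2}=\sum_{m\ge0}(m+1)\langle V_1\rangle^m$, we have

$$E\frac{\langle fU_1U_2\rangle}{\langle U_1\rangle^2}=\sum_{m\ge0}(m+1)\,\nu\big(f\,E_\xi(U_1U_2V_3\cdots V_{m+2})\big).\tag{5.3}$$

The function $F(\mathbf x)=U(x_1)U(x_2)V(x_3)\cdots V(x_{m+2})$ takes values in $[0,\rho^m]$. We apply Lemma 3.2 to $F$ and Lemma 3.1 to $\rho^{-m}F$. For all configurations, this gives

$$E_\xi(U_1U_2V_3\cdots V_{m+2})=EF(\mathbf Y)+\sum_{l<l'\le m+2}\Delta_{ll'}\frac{E\,h_lh_{l'}F(\mathbf Y)}{1-q}+\mathcal R_m,\tag{5.4}$$

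$$|\mathcal R_m|\le24\rho^m\sum_{l<l'\le m+2}\Delta_{ll'}^2+\varepsilon_{N,m}.$$

Here $\varepsilon_{N,m}\le\rho^m$ is the maximum in Lemma 3.2, which tends to $0$ for each fixed $m$.

We substitute (5.4) into (5.3). By dominated convergence, $\sum_m(m+1)\varepsilon_{N,m}\to0$. Also,

$$24\sum_{m\ge0}(m+1)\binom{m+2}2\rho^m\le12\sum_{m\ge0}(m+1)(m+2)(m+3)\rho^m=\frac{72}{\delta^4}.$$

Since $f\ge0$, the remainders $\mathcal R_m$ contribute at most the right side of (5.1).

To compute the other terms, we condition on $z$, which makes the pairs $(h_l,Y_l)$ independent. Put $a=W(z\sqrt q,q)$ and $b=a\,\Phi(z\sqrt q,q)$. Given $z$, the variables

$$U(Y_l),\qquad V(Y_l),\qquad\frac{h_lU(Y_l)}{\sqrt{1-q}},\qquad\frac{h_lV(Y_l)}{\sqrt{1-q}}$$

have means $a$, $1-a$, $b$ and $-b$. Since $f$ depends only on the first two replicas, we may relabel the others. The total coefficient of each term is then the expectation in $z$ of the corresponding series below:

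$$\begin{aligned}
\nu(f):&\qquad\sum_{m\ge0}(m+1)\,a^2(1-a)^m=1,\\
\nu(f\Delta_{12}):&\qquad\sum_{m\ge0}(m+1)\,b^2(1-a)^m=b^2/a^2,\\
\text{each of }\nu(f\Delta_{13}),\ \nu(f\Delta_{23}):&\qquad-\sum_{m\ge1}(m+1)m\,ab^2(1-a)^{m-1}=-2b^2/a^2,\\
\nu(f\Delta_{34}):&\qquad\sum_{m\ge2}(m+1)\binom m2a^2b^2(1-a)^{m-2}=3b^2/a^2.
\end{aligned}$$

These series converge uniformly in $z$, because $0\le1-a\le\rho$ and $b^2\le2$. As $E(b^2/a^2)=\psi(q)$, we have proved (5.1).

For (5.2), we expand both logarithms:

$$E\log\langle U_1\rangle-E\log a=-\sum_{n\ge1}\frac1n\Big(\nu\big(E_\xi(V_1\cdots V_n)\big)-E(1-a)^n\Big).$$

We apply the same two lemmas to $F(\mathbf x)=V(x_1)\cdots V(x_n)\le\rho^n$, for which $EF(\mathbf Y)=E(1-a)^n$. Since $|\Delta_{ll'}|\le3/2$, each pair $l<l'$ contributes at most $\rho^n(2|\Delta_{ll'}|+24\Delta_{ll'}^2)\le38\rho^n|\Delta_{ll'}|$. The $n$th term of the series is therefore at most $19n\rho^n\nu(|\Delta_{12}|)+\varepsilon'_{N,n}$ in absolute value, where $\varepsilon'_{N,n}\le\rho^n$ tends to $0$ for each fixed $n$. We sum over $n$ and enlarge $\varepsilon_N$. □

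## 6. Relating the perceptron with independent spins.

For $0\le t\le1$, let $\pi_t$ be a Poisson variable of mean $\alpha Nt$. Take $\pi_t$, the variables $(z_i)_{i\le N}$ and the patterns to be independent, and set

$$H_t(\boldsymbol\sigma)=H_{N,\pi_t}(\boldsymbol\sigma)+\sqrt{(1-t)\hat q}\,\sum_{i\le N}z_i\sigma_i,\qquad p_N(t)=\frac1NE\log\sum_{\boldsymbol\sigma}\exp H_t(\boldsymbol\sigma).$$

We write $\langle\cdot\rangle_t$ for the corresponding Gibbs average, and $\nu_t=E\langle\cdot\rangle_t$.

**LEMMA 6.1.** *For a nonrandom function $f$ on $\Sigma_N^2$, the functions $\nu_t(f)$ and $p_N(t)$ are continuous on $[0,1]$. For $0<t<1$,*

$$\frac d{dt}\nu_t(f)=\alpha N\Big(E\frac{\langle fU_1U_2\rangle_t}{\langle U_1\rangle_t^2}-\nu_t(f)-\psi(q)\nu_t(fT)\Big),\tag{6.1}$$

$$p_N'(t)=\alpha E\log\langle U_1\rangle_t-\frac{\hat q}2\big(1-\nu_t(R_{12})\big).\tag{6.2}$$

PROOF. First fix the number $m$ of patterns, and let the field be $\sqrt r\sum z_i\sigma_i$. Call the partition function $Z$. Differentiating in $r>0$ and integrating by parts in each $z_i$, we get

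$$\frac d{dr}E\log Z=\frac N2\big(1-E\langle R_{12}\rangle\big),$$

$$\frac d{dr}E\langle f\rangle=\frac12\sum_{i\le N}E\big\langle f\,(\sigma_i^1+\sigma_i^2-2\sigma_i^3)(\sigma_i^1+\sigma_i^2+\sigma_i^3-3\sigma_i^4)\big\rangle.$$

By the symmetry between replicas $3$ and $4$, the last expression equals

$$NE\langle f\,(R_{12}-2R_{13}-2R_{23}+3R_{34})\rangle=NE\langle fT\rangle,$$

since the four coefficients add up to zero.

Let $B_m(r)$ denote either $E\langle f\rangle$ or $E\log Z$. We have to differentiate

$$\sum_{m\ge0}e^{-\mu}\frac{\mu^m}{m!}B_m(r)\qquad\text{along }\mu=\alpha Nt,\quad r=(1-t)\hat q.$$

At fixed $N$, the $B_m$ are continuous and grow at most linearly in $m$, and their derivatives are uniformly bounded. So the series is continuous and can be differentiated term by term. Its derivative in $\mu$ is the Poisson average of $B_{m+1}(r)-B_m(r)$, which is the effect of adding one independent pattern. The chain rule and the relation $\hat q=\alpha\psi(q)$ give (6.1) and (6.2). □

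The expression in parentheses in (6.1) is exactly the one bounded in (5.1), so we can run Latała's argument.

**PROPOSITION 6.2.** *For $0\le t\le1$,*

$$\nu_t\Big(\exp\frac N8\Delta_{12}^2\Big)\le2\exp(\alpha N\varepsilon_N).\tag{6.3}$$

PROOF. Put

$$\lambda_t=\frac38-\frac t4,\qquad f_t=\exp(\lambda_tN\Delta_{12}^2),\qquad w(t)=\nu_t(f_t).$$

Under $\nu_t$, the variables $\Delta_{ll'}^2$ with $l<l'$ all have the same law. Lemma 3.3 thus gives $\nu_t(f_t\Delta_{ll'}^2)\le\nu_t(f_t\Delta_{12}^2)$. By (6.1) and (5.1), and then (2.1),

$$w'(t)\le N\Big(\frac{72\alpha}{\delta^4}-\frac14\Big)\nu_t(f_t\Delta_{12}^2)+\alpha N\varepsilon_Nw(t)\le\alpha N\varepsilon_Nw(t).$$

Hence $w(t)\le w(0)\exp(\alpha N\varepsilon_N)$.

At $t=0$ there are no patterns. Under $\nu_0$ the signs $\sigma_i^1\sigma_i^2$ are independent, with mean $E\,\mathrm{th}^2(z\sqrt{\hat q})=q$. By Hoeffding's lemma,

$$w(0)=E_h\,\nu_0\Big(\exp\Big(h\sqrt{2\lambda_0/N}\sum_{i\le N}(\sigma_i^1\sigma_i^2-q)\Big)\Big)\le E\exp(\lambda_0h^2)=(1-2\lambda_0)^{-1/2}=2.$$

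Since $\lambda_t\ge1/8$, this proves (6.3). □

## 7. Proof of Theorems 1.1 and 1.2.

PROOF OF THEOREM 1.1. Existence and uniqueness of $(q,\hat q)$ is Lemma 4.1. By (6.3) and Jensen's inequality,

$$\sup_{0\le t\le1}\nu_t(\Delta_{12}^2)\le8\Big(\frac{\log2}N+\alpha\varepsilon_N\Big)\longrightarrow0.$$

So (6.2) and (5.2) show that, uniformly in $0<t<1$,

$$p_N'(t)\longrightarrow\alpha E\log W(z\sqrt q,q)-\frac{\hat q}2(1-q).$$

Since $p_N(0)=E\log(2\,\mathrm{ch}\,z\sqrt{\hat q})$, it follows that $p_N(1)=N^{-1}E\log Z_{N,\pi_1}$ converges to the right side of (1.4). Finally, one pattern changes $\log Z$ by at most $2D$, so

$$\Big|p_N(1)-\frac1NE\log Z_{N,M}\Big|\le\frac{2D}NE|\pi_1-M|\le\frac{2D}N\big(\sqrt{\alpha N}+1\big)\longrightarrow0.\qquad\square$$

PROOF OF THEOREM 1.2. Conditionally on $\pi_1=M$, the system at $t=1$ is the system (1.1). By (6.3), the left side of (1.5) is at most $2\exp(\alpha N\varepsilon_N)/P(\pi_1=M)$. By Stirling's formula, $P(\pi_1=M)\sim(2\pi\alpha N)^{-1/2}$. □

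*Comment.* For standard Gaussian patterns, the difference in Lemma 3.2 is zero. Both theorems then hold, by the same proof with $\varepsilon_N=0$, for every Borel function $u$ with $|u|\le D$.

## REFERENCES

[1] BOLTHAUSEN, E., NAKAJIMA, S., SUN, N. and XU, C. (2022). Gardner formula for Ising perceptron models at small densities. In *Proceedings of the 35th Conference on Learning Theory*. arXiv:2111.02855.

[2] CAMILLI, F., CONTUCCI, P. and MINGIONE, E. (2026). The replica-symmetric formula for the Shcherbina–Tirozzi model. arXiv:2612.04291.

[3] FRANZ, S. and LEONE, M. (2003). Replica bounds for optimization problems and diluted spin systems. *J. Statist. Phys.* **111** 535–564.

[4] GARDNER, E. and DERRIDA, B. (1988). Optimal storage properties of neural network models. *J. Phys. A* **21** 271–284.

[5] GUERRA, F. and TONINELLI, F. L. (2004). The high temperature region of the Viana–Bray diluted spin glass model. *J. Statist. Phys.* **115** 531–555.

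[6] KUSUOKA, S. and NAKAJIMA, S. (2026). A note on Latała's argument in SK model. arXiv:2607.23427.

[7] MÉZARD, M. (1989). The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* **22** 2181–2190.

[8] NAKAJIMA, S. and SUN, N. (2023). Sharp threshold sequence and universality for Ising perceptron models. In *Proceedings of the 2023 ACM–SIAM Symposium on Discrete Algorithms*.

[9] OPENAI (2026). The free energy of the Ising random perceptron. Preprint, github.com/openai/math.

[10] TALAGRAND, M. (2000). Intersecting random half-spaces: toward the Gardner–Derrida formula. *Ann. Probab.* **28** 725–758.

[11] TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses*, Volumes I and II. Springer, Berlin.
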